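# Near-Boltzmann Solutions of Lipschitz Non-Convex Problems from a Dimension-Free Number of Calls to an Accurate Flow Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative solvers learn a distribution over the solutions of a non-convex problem and sample it with a few network calls. General guarantees for such solvers pass through total variation distance and need more calls as the number $n$ of decision variables grows. We show that solution quality does not require this growth when the network is sufficiently accurate. We query a rectified flow model at Poisson times, adding noise between calls and correcting the state after each one. For every compactly supported training distribution, the output is close to a feasible point whose law has an explicitly bounded *reverse* Kullback–Leibler divergence from that distribution. No smoothness is assumed.

Suppose the data are Boltzmann, the feasible set has radius at most $\sqrt n$, the objective is $\sqrt n$-Lipschitz, and the network's mean-square error per coordinate along its own run is small. Then $\tilde O(1/(\varepsilon\tau))$ expected calls give expected cost at most $\varepsilon n$ above the Boltzmann mean at an inverse temperature lower by $\tau$. For arbitrary binary problems, $O(\log n/(\varepsilon\tau))$ calls give an exactly feasible solution of this quality with probability at least $1/2$, under the same bound on the integrated error. If accuracy is measured only on noised training data, we show that exponentially small error tails suffice for a dimension-free call count and that weaker tails do not.

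## 1 Introduction

A non-convex problem can have many optimal solutions for one input, and a network trained by regression tends to average them. Liang & Chen (2024) avoid this by learning an input-dependent Boltzmann distribution with a rectified flow (RectFlow). They generate $m$ candidates, each with $k$ Euler steps, and keep the best. Their experiments use $k=10$ on problems with up to 100 variables.

Their analysis bounds the total variation (TV) distance between generated and training solutions. That route cannot explain a small $k$ in high dimension. Even for a standard Gaussian target, $k$ Euler steps give a slightly wrong variance in every coordinate, so the TV distance tends to one as $n$ grows.

Bounds on the forward divergence $\mathrm{KL}(\text{data}\,\|\,\text{sampler})$ have a different defect. They can be made as small as $\varepsilon n$ with $k$ independent of $n$. However, a sampler that returns a training solution with probability $e^{-\varepsilon n}$, and a useless point otherwise, satisfies the same bound.

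Optimization calls for the reverse divergence $\mathrm{KL}(\text{sampler}\,\|\,\text{data})$. A Boltzmann distribution gives exponentially small mass to poor solutions, so a reverse divergence of $\varepsilon n$ already makes them unlikely. The difficulty is that the discretization error must then be controlled along the sampler's own path, where the usual identities for noised data no longer hold. We make the following contributions.

▷ In Sec. 4, we give a stochastic sampler that uses a trained RectFlow field without retraining. Its random query times let convexity absorb the discretization error.

▷ In Sec. 5.1, we prove a reverse-KL bound for every compactly supported distribution. For Boltzmann data and a network accurate along the run, it gives a dimension-free call count for normalized Lipschitz problems and a logarithmic count for arbitrary binary problems.

▷ In Sec. 5.2, we assume only that poor training solutions, and noised training points with a large network error, each have probability at most $e^{-\gamma n}$. At radius $\sqrt n$ and for large $n$, $\tilde O(\gamma^{-2})$ calls reach a good solution to a fixed accuracy per coordinate. Every algorithm needs $\Omega(\gamma^{-1/2})$ calls in the worst case.

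## 2 Related Work

**Generative solvers.** Liang & Chen (2024) supply our setting, including the Boltzmann model of the data and the selection among candidates. Sun & Yang (2023) apply diffusion models to combinatorial problems. Permenter & Yuan (2024) and Yi et al. (2026) relate denoising to projection and to smoothing of the objective.

**Convergence of samplers.** Table 1 lists the closest bounds. Chen et al. (2026) obtain polylogarithmic dependence on accuracy, with a cost that still depends on dimension. The cost in Gatmiry et al. (2026) depends on the radius of the support, which is $\sqrt n$ here. Xun & Price (2026) prove that sampling with polynomially accurate scores needs $\tilde\Omega(\sqrt n)$ calls. Our lower bound adapts their random-codebook argument.

*Table 1: Guarantees with $k$ calls, omitting network error and early stopping.*

| Study | Quantity controlled | Requirement | Single-sample quality with $k$ free of $n$ |
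|---|---|---|---|
| Liang & Chen (2024) | TV | Lipschitz fields, bounded Fisher divergences | no |
| Benton et al. (2024) | forward KL, $\tilde O(n/k)$ | second moment | no |
| Liang et al. (2025); Roy et al. (2026) | TV, $\tilde O(\text{intrinsic dimension}/k)$ | bounded support | for low intrinsic dimension |
| Arsenyan et al. (2025); Koike (2026) | Wasserstein | log-concavity or regularity conditions | under those conditions |
| This paper | reverse KL, $\tilde O(n/k)$ | bounded support | yes |

Our assumptions on the network differ from the mean-square training error used in several of these studies. Theorem 4 shows that some strengthening is unavoidable.

**Origins of the technique.** We work in the coordinates of stochastic localization (Eldan, 2013; El Alaoui et al., 2022). In continuous time, bounding reverse KL by a control cost is classical (Lehec, 2013; Zhang & Chen, 2022). Random time steps appear in Jansons & Lythe (2000), Shen & Lee (2019) and Kandasamy & Nagaraj (2024). Closest in method is the continuized acceleration of Even et al. (2021), which analyzes gradient steps at Poisson times through a continuous-time Lyapunov function. We also use the method of mixtures for exponential martingales (de la Peña et al., 2004). To our knowledge, the resulting discretization bound, which needs no regularity of the target or the network, is new.

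## 3 Problem Statement

For an input $c$, consider
$$\min_{x\in\mathcal K_c} f(x,c), \tag{1}$$
where $\mathcal K_c\subset\mathbb R^n$ is compact, possibly finite, and $f$ is continuous. Our results hold for each input separately, so we drop $c$. After a translation, $\mathcal K$ lies in the ball $\mathbb B_R=\{x:\|x\|\le R\}$.

### 3.1 Solution distribution and training data

Let $\mu$ be the distribution of training solutions on $\mathcal K$. It is arbitrary unless we invoke the following assumption.

**Assumption 1.** $\mu=\mu_\beta$ for some $\beta>0$, where $\mu_b$ has density proportional to $e^{-bf}$ with respect to a fixed finite nonzero measure on $\mathcal K$.

Write $U(b)=\mathbb E_{\mu_b}f$. Our benchmark is $U(\beta-\tau)$, the mean cost of exact samples at a slightly higher temperature. For counting measure on a finite set, $U(b)\le \min f+b^{-1}\log|\mathcal K|$, so the benchmark also controls the optimality gap.

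## 4 The Sampling Framework

### 4.1 From the RectFlow field to a denoiser

For $s\ge0$ and $y\in\mathbb R^n$, define
$$\ell_{s,y}(x)=y\cdot x-\tfrac s2\|x\|^2,\qquad \Phi_s(y)=\log\int e^{\ell_{s,y}}\,d\mu,\qquad \pi_{s,y}=e^{\ell_{s,y}-\Phi_s(y)}\mu .$$
Then $\pi_{s,y}$ is the posterior of $x\sim\mu$ given $y=sx+\sqrt s\,g$. Here and below, $g$ denotes a fresh standard Gaussian vector. The posterior mean is $D_s(y)=\nabla\Phi_s(y)$.

Let $u(\xi,t)=\mathbb E[x-g\mid tx+(1-t)g=\xi]$ be the RectFlow field (Liu et al., 2022). With $t=\sqrt s/(1+\sqrt s)$ and $\xi=ty/s$, we have
$$D_s(y)=\xi+(1-t)\,u(\xi,t). \tag{2}$$
We obtain $\hat D_s$ by substituting the trained field $v_\theta$ for $u$ and projecting onto $\mathbb B_R$. We require only that $\hat D$ be jointly Borel.

### 4.2 Generating a solution

Fix $\eta\in(0,1/2]$ and $0<s_0<S$. The sampler keeps a state $y$ and its latest solution estimate $z$.

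1. Set $s=s_0$, $y=\sqrt{s_0}\,g$ and $z=0$.
2. Draw a standard exponential variable $T$ and put $s'=\min\{se^{\eta T},S\}$.
3. Set $y\leftarrow y+(s'-s)z+\sqrt{s'-s}\,g$, and then $s\leftarrow s'$.
4. If $s=S$, return the projection $\hat x$ of $y/S$ onto $\mathbb B_R$.
5. Otherwise compute $z'=\hat D_s(y)$. Set $y\leftarrow y+\eta s(z'-z)$ and $z\leftarrow z'$, and go to step 2.

The number of network calls is Poisson with mean
$$k=\eta^{-1}\log(S/s_0).$$

We make two **remarks**. First, calls arrive at rate $1/(\eta s)$. The correction in step 5 therefore replaces, on average, the stale drift $z$ by the current drift $\hat D_s(y)$. Second, $\Phi_s$ is convex, so each correction raises $\Phi_s$ by at least its linear approximation. This holds however quickly the denoiser varies.

## 5 Performance Analysis

Let $Y_s$ be the state at level $s$, interpolated between calls by Brownian motion with drift $z$. The network error along the run is
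$$\mathcal E=\frac12\,\mathbb E\int_{s_0}^S\|\hat D_s(Y_s)-D_s(Y_s)\|^2\,ds . \tag{3}$$
By (2), it is at most $\mathbb E\int \frac t{1-t}\|v_\theta-u\|^2dt$ along the same path. It vanishes for the exact field.

### 5.1 Solution optimality and run-time complexity

Put
$$H_S=\frac n2\Big(1+\log\big(1+SR^2/n\big)\Big),\qquad H=\min\{H_S,\log|\mathcal K|\},\qquad \mathcal E_0=\mathcal E+\frac{s_0R^2}2,$$
where $\log|\mathcal K|=\infty$ if $\mathcal K$ is infinite.

**Theorem 1.** *Let $\mu$ be any distribution on $\mathcal K\subset\mathbb B_R$. The output $\hat x$ can be coupled with a random point $X\in\mathcal K$ so that*
$$\mathrm{KL}\big(\mathrm{Law}(X)\,\|\,\mu\big)\le 2\eta H+\mathcal E_0,\qquad \mathbb E\|\hat x-X\|^2\le\frac{4H_S+2\mathcal E_0}{S}. \tag{4}$$

The proof is in Appendix A. We make the following **remarks**.

First, $\mathcal E_0$ is what the classical argument gives for a sampler that queries the network continuously. Using finitely many calls adds only $2\eta H=2H\log(S/s_0)/k$. The network error is not amplified by any Lipschitz constant.

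Second, when $R=\sqrt n$, both bounds divided by $n$ are controlled by $\eta$, $s_0$, $S$ and $\mathcal E/n$ alone. The number, shape and separation of the modes play no role.

**Theorem 2.** *Suppose Assumption 1 holds and $R=\sqrt n$. Let $0<\varepsilon\le1$ and $0<\tau\le\min\{\beta,1\}$. In each case below, use the parameters given in Appendix B and suppose that $\mathcal E\le\varepsilon\tau n/8$.*

*(a) Let $f$ be $\sqrt n$-Lipschitz on $\mathcal K$, and let $\Pi\hat x$ be a nearest point of $\mathcal K$ to $\hat x$. One run with*
$$k=O\Big(\frac{\log^2(2/(\varepsilon\tau))}{\varepsilon\tau}\Big)$$
*satisfies $\mathbb E f(\Pi\hat x)\le U(\beta-\tau)+\varepsilon n$.*

*(b) Let $\mathcal K\subseteq\{-1,1\}^n$ and $f$ be arbitrary, and let $n\ge8/(\varepsilon\tau)$. Make $m$ independent runs, each with $k=O(\log n/(\varepsilon\tau))$, and round the outputs coordinatewise. With probability at least $1-2^{-m}$, some rounded output lies in $\mathcal K$ and has cost at most $U(\beta-\tau)+\varepsilon n$.*

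The proof is in Appendix B, and the implied constants are absolute. The normalization in (a) covers every differentiable objective on $[-1,1]^n$ with partial derivatives bounded by one. Part (b) allows hard constraints, such as those of independent set and clique, and needs no repair step.

### 5.2 Accuracy measured on the training distribution

Training controls the network on noised solutions, whereas (3) refers to the sampler's path. The next theorem uses only the former. It allows arbitrary errors on an exceptional set, and the exponent $\gamma$ may be any small constant.

**Theorem 3.** *Let $R=\sqrt n$ and $\gamma,\rho\in(0,1]$. Set $S=(12/\rho)^3$, $s_0=\gamma/64$ and $\eta=(\gamma/(256S))^2$. Let $G\subseteq\mathcal K$ be a Borel set with $\mu(\mathcal K\setminus G)\le e^{-\gamma n}$. Suppose that for every $s\in[s_0,S]$, with $x\sim\mu$ and $y=sx+\sqrt s\,g$,*
$$\Pr\Big(\|\hat D_s(y)-D_s(y)\|^2>\frac{\gamma n}{64S}\Big)\le e^{-\gamma n}. \tag{5}$$
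*If $n\ge n_0(\gamma,\rho)$, then with probability at least $1-2^{-m}$, one of $m$ independent runs ends within distance $\rho\sqrt n$ of $G$. Each run has $k=O\big(\rho^{-6}\gamma^{-2}\log(2/(\gamma\rho))\big)$.*

Under Assumption 1, the set $G=\{f\le U(\beta-\tau)+\varepsilon n\}$ qualifies with $\gamma=\varepsilon\tau$; see (13).

**Theorem 4.** *There is an absolute constant $C$ with the following property. Fix $\gamma\in(0,1]$ and an integer $q\ge1$. Consider any randomized algorithm that accesses $\mu$ only through $q$ adaptive calls to $\hat D$. For large $n$, there are a distribution $\mu$ on $\{-1,1\}^n$ and a denoiser $\hat D$ such that:*

- *at every level $s>0$, noised training data satisfy $\Pr(\|\hat D_s(y)-D_s(y)\|>1)\le e^{-\gamma n}$;*
- *the algorithm's output is within $\sqrt n/4$ of the support of $\mu$ with probability at most $Cq\sqrt\gamma+o(1)$, as $n\to\infty$.*

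The proofs are in Appendices C and D. Together they show that, at accuracy $\rho=1/4$, the worst-case number of calls is polynomial in $1/\gamma$. Since $\gamma$ is arbitrary in Theorem 4, no bounded number of calls suffices if the error tail is only known to be $e^{-o(n)}$.

### 5.3 Scope and limitations

The theorems count network calls. They do not bound the size or training cost of an accurate network, which may be large for NP-hard problems. The projection in Theorem 2(a) can also be expensive when $\mathcal K$ is non-convex.

The guarantees concern the sampler of Sec. 4.2. We do not know whether deterministic Euler sampling satisfies an analogue of Theorem 1. The exponents in Theorems 3 and 4 do not match, and we report no experiments.

## 6 Conclusion

Querying a flow model at Poisson times gives a reverse-KL guarantee for every compactly supported solution distribution. Given an accurate network and Boltzmann data, it yields near-Boltzmann solutions of normalized Lipschitz problems with a dimension-free number of calls. For binary problems it yields exactly feasible solutions with logarithmically many calls. Theorems 3 and 4 identify the tail of the training error as the quantity that decides whether so few calls can be guaranteed.

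## A Proof for Theorem 1

We prove a slightly stronger statement, which Appendix C also uses.

Let $B$ be a standard Brownian motion in $\mathbb R^n$. Let $N$ be an independent Poisson process on $(s_0,S]$ with intensity $ds/(\eta s)$, whose points we call *ticks*. At a tick $s$ the sampler receives a reply $A_s$. We allow $A$ to be any $\mathbb B_R$-valued process that is predictable in the filtration of $(B,N)$.

Let $z_s$ be the latest reply at or before $s$, with $z_s=0$ before the first tick. Put $\kappa=1-\eta$ and
$$Y_s=B_s+\kappa\int_0^s z_r\,dr+\eta s z_s,\qquad Q_s=\kappa\int_0^s\|z_r\|^2dr+\eta s\|z_s\|^2. \tag{6}$$
Between ticks, $dY_s=z_s\,ds+dB_s$. At a tick, $Y$ jumps by $\eta s(A_s-z_{s-})$. The sampler of Sec. 4.2 is therefore the case $A_s=\hat D_s(Y_{s-})$.

Abbreviate $D_s=D_s(Y_{s-})$. For general replies, define $\mathcal E=\frac12\mathbb E\int_{s_0}^S\|A_s-D_s\|^2ds$, which extends (3). We use the compensation formula
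$$\mathbb E\sum_{\text{ticks }s}\eta s\,h_s=\mathbb E\int_{s_0}^S h_s\,ds, \tag{7}$$
valid for every bounded predictable $h$.

**(a) The potential grows by at least the control cost.** We claim that
$$\mathbb E\big[\Phi_S(Y_S)-\tfrac12Q_S\big]\ge-\mathcal E_0. \tag{8}$$

Differentiating under the integral gives $\nabla^2\Phi_s=\mathrm{Cov}(\pi_{s,y})\succeq0$ and $\partial_s\Phi_s=-\frac12\mathbb E_{\pi_{s,y}}\|x\|^2$. These derivatives and $\nabla\Phi_s$ are bounded, and
$$\partial_s\Phi_s+\tfrac12\Delta\Phi_s=-\tfrac12\|\nabla\Phi_s\|^2 .$$
By Itô's formula, the drift of $\Phi_s(Y_s)$ between ticks is $z_s\cdot D_s-\frac12\|D_s\|^2$. By convexity, its jump at a tick is at least $\eta s(A_s-z_{s-})\cdot D_s$. When we apply (7), the terms containing $z$ cancel:
$$\mathbb E\Phi_S(Y_S)-\mathbb E\Phi_{s_0}(Y_{s_0})\ge\mathbb E\int_{s_0}^S\Big(A_s\cdot D_s-\tfrac12\|D_s\|^2\Big)ds=\tfrac12\mathbb E\int_{s_0}^S\|A_s\|^2ds-\mathcal E .$$

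The process $Q$ has drift $\|z_s\|^2$ and jumps $\eta s(\|A_s\|^2-\|z_{s-}\|^2)$. So (7) gives $\mathbb EQ_S=\mathbb E\int_{s_0}^S\|A_s\|^2ds$.

Finally, $Y_{s_0}=B_{s_0}$ is centered, and Jensen's inequality gives $\Phi_{s_0}(y)\ge\int\ell_{s_0,y}\,d\mu$. Hence $\mathbb E\Phi_{s_0}(Y_{s_0})\ge-s_0R^2/2$, which proves (8).

**(b) An exponential martingale for each solution.** Write $\ell=\ell_{S,Y_S}$. For $x\in\mathbb R^n$, define
$$M_x=\exp\Big(\kappa\int_0^S(x-z_s)\cdot dB_s-\frac{\kappa^2}2\int_0^S\|x-z_s\|^2ds\Big).$$
Conditionally on $N$, the integrand is bounded and adapted to $B$. Thus $\mathbb E[M_x\mid N]=1$.

Since $\kappa+\eta=1$, completing squares in (6) gives
$$\ell(x)-\tfrac12Q_S=x\cdot B_S-\frac\kappa2\int_0^S\|x-z_s\|^2ds-\frac{\eta S}2\|x-z_S\|^2 .$$
Let $V=\int_0^Sz_s\cdot dB_s$, which has mean zero. Then, simultaneously for all $x$,
$$\log M_x\ge\kappa\big(\ell(x)-\tfrac12Q_S-V\big). \tag{9}$$

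**(c) Bounding the information in the run.** Given $(B,N)$, draw $X\sim\pi_{S,Y_S}$. Put
$$J=\mathbb E\big[\ell(X)-\Phi_S(Y_S)\big]=\mathbb E\,\mathrm{KL}(\pi_{S,Y_S}\|\mu)\ge0 .$$
This is finite because $\mathcal K$ is bounded.

For any fixed probability measure $\nu$, Jensen's inequality gives $\mathbb E\log\int M_x\,\nu(dx)\le0$. Combining this with (9) and (8),
$$\mathbb E\log\int e^{\kappa\ell}\,d\nu\le\frac\kappa2\mathbb EQ_S\le\kappa\big(\mathbb E\Phi_S(Y_S)+\mathcal E_0\big). \tag{10}$$

Take $\nu=\mathcal N(0,(R^2/n)I)$. Gaussian integration gives
$$\log\int e^{\kappa\ell}d\nu=\max_{x\in\mathbb R^n}\Big\{\kappa\ell(x)-\frac{n\|x\|^2}{2R^2}\Big\}-\frac n2\log\Big(1+\frac{\kappa SR^2}n\Big)\ge\kappa\ell(\hat x)-H_S .$$
The point $\hat x$ maximizes the $S$-strongly concave function $\ell$ on $\mathbb B_R$, so $\ell(\hat x)\ge\ell(X)+\frac S2\|\hat x-X\|^2$. Substituting in (10),
$$J+\frac S2\,\mathbb E\|\hat x-X\|^2\le\frac{H_S}\kappa+\mathcal E_0 .$$
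Since $J\ge0$ and $\kappa\ge1/2$, this proves the second inequality in (4).

If $\mathcal K$ is finite, we may also take $\nu$ uniform on $\mathcal K$. Then $\log\int e^{\kappa\ell}d\nu\ge\kappa\ell(X)-\log|\mathcal K|$. The two choices of $\nu$ together give
$$J\le H/\kappa+\mathcal E_0. \tag{11}$$

**(d) Reverse divergence.** Let $\mathbb P$ be the law of $\omega=(B,N)$. Define two probability measures on pairs $(\omega,x)$:
$$P=\mathbb P(d\omega)\,\pi_{S,Y_S}(dx),\qquad \bar P=M_x(\omega)\,\mathbb P(d\omega)\,\mu(dx).$$
Their $x$-marginals are $\mathrm{Law}(X)$ and $\mu$. By (9) and (8), $\mathbb E_P\log M_X\ge\kappa(J-\mathcal E_0)$. Using (11),
$$\mathrm{KL}(P\|\bar P)=J-\mathbb E_P\log M_X\le\eta J+\kappa\mathcal E_0\le\frac{\eta H}{\kappa}+\mathcal E_0\le2\eta H+\mathcal E_0. \tag{12}$$
Passing to marginals cannot increase the divergence, which proves the first inequality in (4). ∎

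## B Proof for Theorem 2

By Jensen's inequality,
$$\mathbb E_{\mu_\beta}e^{\tau f}=\big(\mathbb E_{\mu_{\beta-\tau}}e^{-\tau f}\big)^{-1}\le e^{\tau U(\beta-\tau)}.$$
Markov's inequality then gives
$$\mu_\beta\big(f>U(\beta-\tau)+\varepsilon n\big)\le e^{-\varepsilon\tau n}. \tag{13}$$

We also use the Donsker–Varadhan inequality, $\mathbb E_P\varphi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\varphi$ for bounded $\varphi$. Taking $\varphi=b\mathbf 1_F$ with $b>0$ shows that
$$P'(F)\le e^{-b}\quad\Longrightarrow\quad P(F)\le\frac{\mathrm{KL}(P\|P')+\log2}{b}. \tag{14}$$

**(a) Lipschitz problems.** Choose
$$S=(12/\varepsilon)^3,\qquad\lambda=1+\log(1+S),\qquad s_0=\frac{\varepsilon\tau}4,\qquad\eta=\frac{\varepsilon\tau}{4\lambda}.$$
These parameters give the stated $k$. They also give $H_S=\lambda n/2$, $\mathcal E_0\le\varepsilon\tau n/4$ and $\lambda\le1+3\log(1+12/\varepsilon)\le37/\varepsilon$.

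Theorem 1 now yields
$$\mathrm{KL}(\mathrm{Law}(X)\|\mu)\le\frac{\varepsilon\tau n}2,\qquad\mathbb E\|\hat x-X\|^2\le\frac{5\lambda n}{2S}\le\frac{\varepsilon^2n}{16}.$$
Donsker–Varadhan with $\varphi=\tau f$ gives $\mathbb Ef(X)\le U(\beta-\tau)+\varepsilon n/2$.

Since $X\in\mathcal K$, we have $\|\Pi\hat x-X\|\le2\|\hat x-X\|$. The Lipschitz bound therefore adds at most $2\sqrt n\cdot\varepsilon\sqrt n/4=\varepsilon n/2$.

**(b) Binary problems.** Choose $S=100n^2$, $s_0=\varepsilon\tau/8$ and $\eta=\varepsilon\tau/16$. Since $\varepsilon\tau n\ge8$, we have $k\le16\log(100n^3)/(\varepsilon\tau)$.

Here $H\le n\log2$ and $\mathcal E_0\le3\varepsilon\tau n/16$, so the divergence in (4) is at most $0.28\,\varepsilon\tau n$. By (13) and (14),
$$\Pr\big(f(X)>U(\beta-\tau)+\varepsilon n\big)\le0.28+\frac{\log2}8<0.37 .$$

Rounding returns $X$ whenever $\|\hat x-X\|<1$. By (4), Markov's inequality and $n\ge8$, this fails with probability at most
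$$\frac{2.5+2\log(1+100n^2)}{100n}<0.03 .$$
Each run thus succeeds with probability more than $1/2$, and the runs are independent. ∎

## C Proof for Theorem 3

We repair the network at some exceptional queries, apply Appendix A to the repaired sampler, and show that a repair is rarely used.

**(a) The repaired sampler.** Let $\mathcal B_s$ be the set of $y$ at which the error exceeds the threshold in (5). Put $s^-=s\exp(-\eta^{3/2})$, and call $s$ *crowded* if $[s^-,s)$ contains a tick. A fixed $s$ is crowded with probability at most $\sqrt\eta$.

Let the reply be $A_s=D_s(Y_{s-})$ if $s$ is not crowded and $Y_{s-}\in\mathcal B_s$. Otherwise let it be $\hat D_s(Y_{s-})$. This rule is predictable, and
$$\|A_s-D_s(Y_{s-})\|^2\le\frac{\gamma n}{64S}+4n\,\mathbf 1\{s\text{ is crowded}\}.$$
For the repaired sampler, it follows that
$$\mathcal E_0\le\frac{\gamma n}{128}+2\sqrt\eta\,Sn+\frac{s_0n}2=\frac{3\gamma n}{128}.$$
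Also $2\eta H\le\eta n(1+S)\le\gamma n/128$. So (12) gives $\mathrm{KL}(P\|\bar P)\le\gamma n/32$.

**(b) Repairs are rare under $\bar P$.** Because $\mathbb E[M_x\mid N]=1$, the variables $x$ and $N$ are independent under $\bar P$, with laws $\mu$ and Poisson. Given $(x,N)$, Girsanov's theorem shows that
$$W_s=B_s-\kappa\int_0^s(x-z_r)\,dr$$
is a Brownian motion. By (6),
$$Y_{s-}=sx+W_s+\zeta,\qquad\zeta=\eta s(z_{s-}-x),\qquad\|\zeta\|\le2\eta s\sqrt n .$$

Fix $N$ and an uncrowded tick $s$. The shift $\zeta$ is determined by $x$ and the history up to $s^-$. The increment $W_s-W_{s^-}$ is independent of these and has variance $v=s-s^-\ge s\eta^{3/2}/2$ per coordinate.

For any Borel set $F$ and fixed $\zeta$, Cauchy–Schwarz gives
$$\Pr(\sqrt v\,g+\zeta\in F)\le e^{\|\zeta\|^2/(2v)}\Pr(\sqrt v\,g\in F)^{1/2}.$$
In our case $\|\zeta\|^2/(2v)\le4\sqrt\eta\,Sn=\gamma n/64$. Apply this inequality conditionally on $x$ and the history, and average using concavity of the square root. Since $sx+W_s$ has the law of noised training data, (5) gives
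$$\bar P(Y_{s-}\in\mathcal B_s\mid N)\le e^{\gamma n/64-\gamma n/2}.$$

Let $F_*$ be the event that $x\notin G$ or that some uncrowded tick has $Y_{s-}\in\mathcal B_s$. The expected number of ticks is $k$, which does not depend on $n$. Hence, for large $n$,
$$\bar P(F_*)\le(k+1)e^{\gamma n/64-\gamma n/2}\le e^{-\gamma n/4}.$$

**(c) Transfer to the actual sampler.** By (14), $P(F_*)\le1/8+4\log2/(\gamma n)\le1/4$ for large $n$.

We have $1+\log(1+S)\le37/\rho$ and $2\mathcal E_0\le n$. The distance bound in (4), which Appendix A proves for general replies, therefore gives
$$P\big(\|\hat x-X\|>\rho\sqrt n\big)\le\frac{75}{S\rho^3}<\frac14 .$$

Outside these two events, no repair is used. The actual and repaired runs then coincide, and their output is within $\rho\sqrt n$ of $X\in G$. Each run succeeds with probability at least $1/2$, and independence completes the proof. ∎

## D Proof for Theorem 4

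Following Xun & Price (2026), we hide the size of a random codebook.

**(a) Information density.** Let $\Phi^0$ and $D^0$ be the potential and denoiser of the uniform distribution on $\{-1,1\}^n$. Define
$$i_s(x,y)=\ell_{s,y}(x)-\Phi_s^0(y)=\sum_{l=1}^n\log(1+x_l\tanh y_l).$$
For fixed $y$ and uniform $x$, the variable $e^{i_s(x,y)}$ has mean one.

Now let $x$ be uniform and $y=sx+\sqrt s\,g$. The summands are then i.i.d., and we denote their mean by $I(s)$. Each summand $\xi$ satisfies $\xi\le\log2$ and $\mathbb Ee^{-\xi}=1$, so the summands are subexponential uniformly in $s$. Bernstein's inequality gives an absolute constant $C_0\ge8$ such that, with $w=C_0\sqrt\gamma$,
$$\Pr\big(|i_s(x,y)-nI(s)|>wn\big)\le2e^{-4\gamma n}. \tag{15}$$

**(b) The instance.** Draw $r$ uniformly from $[0.1,0.2]$. Draw $L=\lceil e^{rn}\rceil$ independent uniform codewords $x^1,\dots,x^L$, and let $\mu$ be their empirical distribution. Define a candidate denoiser at each level $s$ as follows.

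1. If $r>I(s)+2w$, use $D_s^0$.
2. If $r<I(s)-2w$, use $D_s$ on $T_s=\{y:\max_ji_s(x^j,y)\ge n(I(s)-w)\}$ and $D_s^0$ elsewhere.
3. Otherwise, use $D_s$.

At each level where the candidate violates the required error tail, replace it by $D_s$. The resulting $\hat D$ satisfies the first assertion of the theorem.

**(c) Replacement is unlikely.** Fix $r$ and $s$. We show that the probability of an error larger than one, averaged over codebooks, is $o(e^{-\gamma n})$ uniformly in $r$ and $s$. By Markov's inequality, replacement at level $s$ then has probability $o(1)$.

By symmetry, we may generate $y$ from $x^1$. In case 2, (15) gives $\Pr(y\notin T_s)\le2e^{-4\gamma n}$. Case 3 has no error.

In case 1, put $a_j=e^{i_s(x^j,y)}$. Let $\varphi$ be the constant one or a coordinate function. Given $y$, the terms $a_j\varphi(x^j)$ with $j\ge2$ are i.i.d. Their mean is one or the corresponding coordinate of $D_s^0(y)$.

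Split each term according to whether $a_j\le e^{n(I(s)+w)}$. The truncated part has conditional second moment at most $e^{n(I(s)+w)}$. By a change of measure and (15), the remainder has expected absolute value at most $2e^{-4\gamma n}$. The average of these $L-1$ terms therefore deviates from its conditional mean, in $L^1$, by at most
$$\Big(\frac{e^{n(I(s)+w)}}{L-1}\Big)^{1/2}+4e^{-4\gamma n}\le6e^{-4\gamma n}.$$
Also, $a_1/(L-1)\le2e^{-wn}$ except with probability $2e^{-4\gamma n}$.

By Markov's inequality and a union bound, all $n+1$ averages are within $e^{-\gamma n}$ of their means except with probability $O(ne^{-3\gamma n})$. Since $D_s(y)=\sum_ja_jx^j/\sum_ja_j$, outside these events
$$\|D_s(y)-D_s^0(y)\|=O(\sqrt n\,e^{-\gamma n})\le1 .$$

**(d) The algorithm misses the codebook.** Fix the algorithm's randomness and run it against $D^0$. Its queries and output are then independent of $r$ and of the codebook. At one of these queries $(s,y)$, the answer of $\hat D$ can differ from $D_s^0(y)$ in only three ways:

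- Case 3 applies. This has probability at most $40w$.
- The candidate was replaced. This has probability $o(1)$.
- Case 2 applies and $y\in T_s$. By Markov's inequality, this has probability at most $Le^{-n(I(s)-w)}\le2e^{-wn}$.

So the runs against $\hat D$ and $D^0$ agree except with probability $40qw+o(1)$.

If a fixed output is within $\sqrt n/4$ of a codeword, its sign vector differs from that codeword in at most $n/16$ coordinates. By Hoeffding's inequality, this happens for some codeword with probability at most $Le^{-2(7/16)^2n}=o(1)$.

The success probability averaged over instances is thus at most $40C_0q\sqrt\gamma+o(1)$, and some instance attains this bound. ∎
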